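\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\id}{\mathbb{I}}

\begin{document}
\title{A short proof by alignment of the equivalence\\
of deletions and separable insertions\\ in quantum codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Shibayama and Ouyang: whether a quantum code of length $N$ corrects $t_2<N$ deletions followed by $t_1$ insertions of separable states depends only on $t_1+t_2$.
We write the Kraus operators as tensor products of kets, bras and identities, and multiply two of them factor by factor.
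Only six kinds of pairs of factors occur.
Reading the table of these six products in both directions turns the Knill-Laflamme conditions into a criterion that involves only the total number of errors.
The proof uses no commutation rules and no induction.
\end{abstract}

\section{Introduction}

A deletion removes a qudit from a transmitted block, and an insertion adds a foreign qudit to it.
In both cases the receiver is not told the position.
It is natural to ask whether a code designed for one kind of error also protects against the other.

Quantum channels of this type were studied by Leahy, Touchette and Yao \cite{LTY}.
Nakayama and Hagiwara found the first quantum deletion code \cite{NH}, and Hagiwara the first quantum insertion code \cite{Hag}.
For classical codes, Levenshtein had shown that only the total number of insertions and deletions matters \cite{Lev}.
Shibayama and Ouyang proved the quantum analogue for arbitrary codes and separable inserted states \cite[Theorem 2.5]{SO}.

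Their proof compares the Knill-Laflamme (KL) conditions \cite{KL} of different channels.
It splits each Kraus operator into single insertions and deletions, and develops rules for reordering these \cite[Lemmas 3.1--3.4]{SO}.
Two separate rewriting arguments then trade one insertion for one deletion and back \cite[Lemmas 5.1 and 5.2]{SO}.
The second has three outcomes, and relies on the assertion that a code also corrects smaller numbers of errors.

The later work known to us either treats special cases or builds on that theorem.
Shibayama \cite{Shi} treats a single error.
For codewords that are uniform superpositions of strings, he also gives a combinatorial proof, which matches common subsequences with common supersequences.
Bulled and Ouyang \cite{BO} treat permutation-invariant codes, by sorting pairs of insertions according to their overlap.
Nakamura, Sato and Nozaki \cite{NSN} take the theorem of \cite{SO} as an input and extend it to inserted qudits that are entangled with one another.
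They also show that the equivalence fails for generalized insertions, which need not be quantum channels and are not considered here.

This paper reproves the theorem of \cite{SO} in full without splitting or reordering any operator.
We write two Kraus operators $A$ and $B$ one above the other and compute $A^\dag B$ column by column.
A ket in the product can come from a deletion in $A$ or from an insertion in $B$, and the product does not record which.
The same is true of a bra, with $A$ and $B$ exchanged.
This is why only the total number of errors matters.

Several ingredients are borrowed.
The use of the KL conditions comes from \cite{SO}, and so does the expression of a Kraus operator through kets, bras and identities, which appears there as an illustration \cite[Example 4.4]{SO}.
Alignments with gaps are a standard tool for comparing strings \cite{NW}.
Studying a channel through the span of the products $A^\dag B$ is the viewpoint of Duan, Severini and Winter \cite{DSW}.
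Our contribution is Lemma \ref{lem:align}, which replaces the reordering rules and both rewriting arguments.

Section \ref{pre} gives the definitions and states the theorem.
Section \ref{lems} proves the alignment lemma, and Section \ref{kraus} identifies the Kraus operators.
Section \ref{prf} combines the two, and Section \ref{conc} concludes.

\section{Preliminaries}\label{pre}

Fix integers $q\geq2$ and $N\geq1$, and put $\mathcal{Q}=\{0,\dots,q-1\}$ and $[n]=\{1,\dots,n\}$.
For $a\in\mathcal{Q}$, the \emph{ket} $\ket{a}$ is the corresponding standard basis column of $\mathbb{C}^q$, and the \emph{bra} $\bra{a}$ is the row $\ket{a}^\dag$.
We reserve the terms ket and bra for these basis vectors.
The $q\times q$ identity matrix is $\id$.
For $\bm{x}\in\mathcal{Q}^n$ we write $\ket{\bm{x}}=\ket{x_1}\otimes\dots\otimes\ket{x_n}$.

The symbol $\otimes$ is the Kronecker product of matrices, which may be rectangular.
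A $1\times1$ factor equal to $1$ does not change such a product.
If $A_j$ and $B_j$ have the same number of rows for each $j$, the mixed-product rule gives
\begin{equation}\label{eq:mixed}
\Bigl(\bigotimes_j A_j\Bigr)^{\!\dag}\Bigl(\bigotimes_j B_j\Bigr)=\bigotimes_j A_j^\dag B_j .
\end{equation}

\subsection{The Knill-Laflamme conditions}

A \emph{code} of length $N$ is a nonzero subspace $\mathcal{C}\subset(\mathbb{C}^q)^{\otimes N}$.
It \emph{corrects} a channel $\mathcal{N}$ if some channel $\mathcal{R}$, called a recovery, satisfies $\mathcal{R}(\mathcal{N}(\rho))=\rho$ for all states $\rho$ supported on $\mathcal{C}$.
It \emph{detects} a matrix $X$ if $\Pi X\Pi$ is a scalar multiple of $\Pi$, where $\Pi$ is the orthogonal projector onto $\mathcal{C}$.
The detected matrices form a linear space.

The following standard result is the only one that we quote.

\begin{fact}[Knill-Laflamme]\label{kl}
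Let $\mathcal{N}(\rho)=\sum_{i=1}^m K_i\rho K_i^\dag$ be a channel from $N$ qudits to $M$ qudits.
A code corrects $\mathcal{N}$ if and only if it detects $K_i^\dag K_j$ for all $i,j$.
In that case, one recovery works for all channels whose Kraus operators are linear combinations of $K_1,\dots,K_m$.
\end{fact}

See \cite{KL} and \cite[Theorems 10.1 and 10.2]{NC}.
The usual statement has $M=N$.
The general case reduces to it by padding the shorter of the input and the output with dummy qudits in the state $\ket{0}$; see also \cite[Section 3]{Shi}.

\subsection{Insertion and deletion channels}

We use the error model of \cite{SO}.
For $E\subset[N]$, let $\mathrm{Era}_E$ be the partial trace over the qudits in $E$.
Let $\rho$ be an $n$-qudit state, $\sigma$ a $k$-qudit state, and $P$ a $k$-element subset of $[n+k]$.
Then $\mathrm{Ins}_{P,\sigma}(\rho)$ is the state $\rho\otimes\sigma$, rearranged so that the qudits of $\sigma$ occupy the positions $P$.
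The order within $\rho$ and the order within $\sigma$ are preserved.

\begin{dfn}\label{def:insdel}
Let $t_1\geq0$ and $0\leq t_2<N$.
A \emph{$t_2$-deletion channel} is a mixture of the maps $\mathrm{Era}_E$ with $|E|=t_2$.
A \emph{$t_1$-insertion channel} is a mixture, with respect to any probability measure, of the maps $\mathrm{Ins}_{P,\sigma}$ with $|P|=t_1$ and $\sigma$ a product of one-qudit states.
A \emph{$(t_1,t_2)$-insdel channel} is a $t_2$-deletion channel followed by a $t_1$-insertion channel.
A \emph{$(t_1,t_2)$-insdel code} is a code that corrects every such channel.
\end{dfn}

\subsection{The main theorem}

\begin{thm}[Shibayama and Ouyang \cite{SO}]\label{main}
Suppose that the non-negative integers $t_1,t_2,s_1,s_2$ satisfy $t_1+t_2=s_1+s_2$ and $t_2,s_2<N$.
A code of length $N$ is a $(t_1,t_2)$-insdel code if and only if it is an $(s_1,s_2)$-insdel code.
\end{thm}

The condition $t_2,s_2<N$ only says that the channels are defined, as in \cite[Definition 2.4]{SO}.
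The total $t_1+t_2$ may exceed $N$.

\section{A lemma on aligned tensor products}\label{lems}

\begin{dfn}
For $i\geq0$ and $0\leq d\leq N$, an \emph{$(i,d)$-word} is a Kronecker product, in any order, of $i$ kets, $d$ bras and $N-d$ copies of $\id$.
It is a matrix with $q^{N-d+i}$ rows and $q^N$ columns.
\end{dfn}

\begin{lem}\label{lem:align}
Let $t_1\geq0$ and $0\leq t_2<N$, and put $r=\min\{t_1+t_2,N\}$.
\begin{itemize}
\item[1.] If $A$ and $B$ are $(t_1,t_2)$-words, then $A^\dag B$ is zero or a $(k,k)$-word with $k\leq r$.
\item[2.] Every $(r,r)$-word equals $A^\dag B$ for some $(t_1,t_2)$-words $A$ and $B$.
\end{itemize}
\end{lem}

\begin{proof}
Both parts follow from Equation (\ref{eq:mixed}) and this table, where $a,b\in\mathcal{Q}$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccccc}
\text{type}&\text{(i)}&\text{(ii)}&\text{(iii)}&\text{(iv)}&\text{(v)}&\text{(vi)}\\ \hline
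A_j&\id&\bra{a}&\id&1&\ket{a}&\ket{a}\\
B_j&\id&1&\ket{a}&\bra{a}&\id&\ket{b}\\ \hline
A_j^\dag B_j&\id&\ket{a}&\ket{a}&\bra{a}&\bra{a}&\delta_{a,b}
\end{array}
\]

1. We read the table downwards.
Each of $A$ and $B$ has $N-t_2+t_1$ factors that are not bras.
Write the factors of $A$ above those of $B$ so that these are paired in order, and give each bra a column of its own, opposite a new factor $1$.
Every column is then of one of the six types.
By (\ref{eq:mixed}), $A^\dag B$ is zero or a Kronecker product of kets, bras and identities.
In the latter case it is a $(k,k)$-word for some $k\leq N$, because its size is $q^N\times q^N$.
Each of its kets comes from a bra of $A$ or a ket of $B$, so $k\leq t_2+t_1$.

2. We read the table upwards.
Let $W$ be an $(r,r)$-word, and note that $t_2\leq r\leq t_1+t_2$.
Above each factor of $W$, place a column whose product is that factor, using
\begin{itemize}
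\item type (i) for the $N-r$ identities,
\item type (ii) for $t_2$ of the kets, and type (iii) for the other $r-t_2$,
\item type (iv) for $t_2$ of the bras, and type (v) for the other $r-t_2$.
\end{itemize}
Append $t_1+t_2-r$ columns of type (vi) with $a=b=0$.
Let $A=\bigotimes_jA_j$ and $B=\bigotimes_jB_j$.
Each has $t_2$ bras, $(r-t_2)+(t_1+t_2-r)=t_1$ kets and $(N-r)+(r-t_2)=N-t_2$ identities.
So both are $(t_1,t_2)$-words, and $A^\dag B=W$ by (\ref{eq:mixed}).
\end{proof}

\begin{ex}
For $N=3$ and $a,b,c,e\in\mathcal{Q}$, here is a $(2,2)$-word obtained from two $(1,1)$-words:
\[
\begin{array}{rcccccccccc}
A&=&1&\otimes&\ket{b}&\otimes&\id&\otimes&\bra{c}&\otimes&\id,\\
B&=&\bra{a}&\otimes&\id&\otimes&\id&\otimes&1&\otimes&\ket{e},\\
A^\dag B&=&\bra{a}&\otimes&\bra{b}&\otimes&\id&\otimes&\ket{c}&\otimes&\ket{e}.
\end{array}
\]
Changing the second and fifth columns to types (iv) and (ii) gives the same product from two $(0,2)$-words.
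Changing instead the first and fourth columns to types (v) and (iii) gives it from two $(2,0)$-words.
\end{ex}

\section{Kraus operators of insdel channels}\label{kraus}

This section is the routine translation from channels to words.

\begin{lem}\label{lem:kraus}
Let $t_1\geq0$ and $0\leq t_2<N$.
A code is a $(t_1,t_2)$-insdel code if and only if it detects $A^\dag B$ for all $(t_1,t_2)$-words $A$ and $B$.
\end{lem}

\begin{proof}
A word acts on $\ket{\bm{x}}$ from left to right.
An identity copies the next symbol of $\bm{x}$, a bra tests that symbol and removes it, and a ket writes a new symbol.
Suppose that the bras of a $(t_1,t_2)$-word spell $\bm{b}$ at the input positions $E$, and that its kets spell $\bm{a}$ at the output positions $P$.
The word then sends $\ket{\bm{x}}$ to zero unless $\bm{x}$ reads $\bm{b}$ on $E$.
Otherwise it deletes these symbols and inserts $\bm{a}$ at $P$.
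Call this operator $K_{P,\bm{a},E,\bm{b}}$.
All choices of $P,\bm{a},E,\bm{b}$ with $|P|=t_1$ and $|E|=t_2$ occur, since kets and bras may be placed freely among the identities.

Take the partial trace in the standard basis.
For a pure state $\sigma=\ket{\psi}\bra{\psi}$, the map $\mathrm{Ins}_{P,\sigma}\circ\mathrm{Era}_E$ then has the Kraus operators
\begin{equation}\label{eq:kraus}
\sum_{\bm{a}\in\mathcal{Q}^{t_1}}\langle\bm{a}|\psi\rangle\,K_{P,\bm{a},E,\bm{b}},\qquad\bm{b}\in\mathcal{Q}^{t_2}.
\end{equation}
Let $\mathcal{N}_0$ be the insdel channel that chooses $E$, $P$ and a basis state $\ket{\psi}=\ket{\bm{a}}$ uniformly and independently.
Its Kraus operators are all the $K_{P,\bm{a},E,\bm{b}}$, multiplied by one positive constant.
A $(t_1,t_2)$-insdel code corrects $\mathcal{N}_0$, so it detects every $A^\dag B$ by Fact \ref{kl}.

Conversely, suppose that a code detects every $A^\dag B$.
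The operators (\ref{eq:kraus}) are linear combinations of the Kraus operators of $\mathcal{N}_0$.
Fact \ref{kl} therefore gives one recovery for all the maps $\mathrm{Ins}_{P,\sigma}\circ\mathrm{Era}_E$ with $\sigma$ pure.
By linearity it works for all their mixtures.
Diagonalizing the inserted states shows that every $(t_1,t_2)$-insdel channel is such a mixture.
\end{proof}

\section{Proof of the main theorem}\label{prf}

\begin{proof}[Proof of Theorem \ref{main}]
Put $r=\min\{t_1+t_2,N\}$.
It suffices to show that
\begin{equation}\label{eq:crit}
\mathcal{C}\text{ is a $(t_1,t_2)$-insdel code}
\iff
\mathcal{C}\text{ detects every $(r,r)$-word},
\end{equation}
because $(s_1,s_2)$ gives the same value of $r$.

The forward implication follows from Lemma \ref{lem:kraus} and part 2 of Lemma \ref{lem:align}.

For the converse, take a $(k,k)$-word with $k\leq r$, and substitute
\[
\id=\sum_{a\in\mathcal{Q}}\ket{a}\otimes\bra{a}
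\]
for $r-k$ of its $N-k$ identities.
This expresses it as a sum of $(r,r)$-words, so $\mathcal{C}$ detects it.
By part 1 of Lemma \ref{lem:align}, $\mathcal{C}$ detects $A^\dag B$ for all $(t_1,t_2)$-words $A$ and $B$.
By Lemma \ref{lem:kraus}, it is a $(t_1,t_2)$-insdel code.
\end{proof}

\section{Conclusion}\label{conc}

Given the KL conditions, the equivalence of deletions and separable insertions follows from one table of six products.
The argument treats all splittings of the total at once, and yields the explicit criterion (\ref{eq:crit}).

Two known supplements require no further work.
First, the substitution in Section \ref{prf} shows that the criterion for $r$ implies the criterion for every smaller value.
Hence a $(t_1,t_2)$-insdel code is an $(s_1,s_2)$-insdel code whenever $s_1+s_2\leq t_1+t_2$ and $t_2,s_2<N$.
This includes the monotonicity used in \cite[proof of Lemma 5.2]{SO}; see also \cite[Corollary 1]{NSN}.
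Second, (\ref{eq:kraus}) does not need $\ket{\psi}$ to be a product state.
The proof is therefore unchanged if the inserted qudits are entangled with one another, though not with the transmitted block.
This extension, by the same expansion in the standard basis, is due to Nakamura, Sato and Nozaki \cite[Theorems 6 and 7]{NSN}.

\end{document}
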